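\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{\bf Associative Memory with Delay Elements and Non-monotonic Neurons:
Optimal Steady States and Exponential Gain at Vanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill
\begin{flushleft}{\bf Abstract}\end{flushleft}

A network with delay length $L$ has $L$ times as many synapses as one without
delays, and Miyoshi, Yanai and Okada found a storage capacity of $0.195L$ for
sign neurons and correlation learning. We keep their architecture and learning
rule, and optimize the delay strengths and the real-valued output function.
The recalled pattern is the sign of the input, and the cue is the first $L$
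patterns, given as external input. For fixed $L$ and $N\to\infty$ neurons, we
prove that one piecewise linear function recalls a whole sequence without
error up to the sharp length $GN/(4\ln N)$. Here $G$ is at most $L$ for sign
neurons. With non-monotonic neurons it reaches $(L+1)^2/4$ for equal
strengths, and $\Gamma_L\sim(27/16)^L$ for the best strengths. We also find,
for every $L$ and error rate $\varepsilon$, the exact capacity for steady state
recall over all strengths and all odd, piecewise continuous output functions
of linear growth, which may depend on time. It shows that the last two factors
are optimal for steady states as $\varepsilon\to0$. If $L\to\infty$ comes
first, this capacity is asymptotic to $4L/(\ln\ln(1/\varepsilon))^2$, whereas
monotonic neurons give $O(L/\ln(1/\varepsilon))$.

\vspace{5mm}
\noindent{\it Key words}: sequential associative memory, delay, non-monotonic
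neuron, storage capacity, reflection coefficient

\noindent\hrulefill

\section{Introduction}
The storage capacity of an associative memory depends on how many errors are
tolerated. With correlation learning and $N$ sign neurons, the sequence
processing model stores $0.269N$ patterns if a fraction of the neurons may be
wrong (Amari, 1988; D\"uring et al., 1998). If no error is allowed, the natural
scale is $N/\ln N$, as in the auto-associative model (McEliece et al., 1987).
Recent work obtains longer sequences from higher-order interactions
(Chaudhry et al., 2023; Mishima et al., 2026).

Delay elements lengthen the sequence while keeping the synapses pairwise
(Fukushima, 1973; Yanai \& Kim, 1993). Miyoshi et al.\ (2002) solved the steady
state equations of the Yanai-Kim theory for sign neurons and equal delay
strengths, and obtained $0.195LN$ patterns for a large delay length $L$.
Miyoshi and Okada (2004) raised the capacity per synapse by pruning. In these
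analyses the capacity of the whole network is at most linear in $L$.

A separate line of work changes the neuron. Non-monotonic output functions,
including piecewise linear ones like those used below, reduce cross-talk in
auto-associative memory (Morita, 1993; Yoshizawa et al., 1993; Shiino \& Fukai,
1993; Yanai \& Amari, 1996). They have also been studied for sequences without
delays (Katayama \& Horiguchi, 2001).

In this paper we show that the two devices together do much more than either
does alone. A neuron with negative slope sends its cross-talk back through the
delay line, where it cancels cross-talk arriving later. We first prove
macrodynamical equations for general output functions (Section 3). We then
determine the optimal steady state capacity (Section 4). Write the error rate
as $\varepsilon=\Phi(-\theta_\varepsilon)$, where $\Phi$ is the normal
distribution function, so that $\theta_\varepsilon^2\sim2\ln(1/\varepsilon)$.
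For the networks defined in Section 2, with $N\to\infty$ first and
$\varepsilon\to0$ last, this capacity behaves as follows.
\begin{center}
\begin{tabular}{llcc}\hline
output function & strengths & $L$ fixed & $L\to\infty$\\ \hline
monotonic & any & $\le L/\theta_\varepsilon^2$ & $\le L/\theta_\varepsilon^2$\\
optimal & equal & $(L+1)^2/(4\theta_\varepsilon^2)$ & $L/(2\theta_\varepsilon)$\\
optimal & optimal & $\Gamma_L/\theta_\varepsilon^2$ & $L/(\ln\theta_\varepsilon)^2$\\ \hline
\end{tabular}
\end{center}
Here $\Gamma_1=1$ and $\Gamma_L\sim(27/16)^L$. To reach the optimal steady
state from the cue, we let the output function follow a prescribed schedule.
Finally, for fixed $L$, we show that the factors $(L+1)^2/4$ and $\Gamma_L$ are
also attained by a time-independent function, with no error in the entire
sequence (Section 5).

\section{Model of delayed network with general neurons}
Let $\xi^0,\dots,\xi^{P-1}\in\{\pm1\}^N$ have independent uniform components,
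with pattern indices taken modulo $P$. The loading rate is $\alpha=P/N$. We put
$x^t=0$ for $t<0$, and for $t\ge0$
\begin{equation}
x_i^t=F_t(u_i^t),\qquad
u^t=I_t\xi^t+\sum_{l=1}^LJ^lx^{t-l},\qquad
J^l_{ij}=\frac{c_l}{N}\sum_\mu\xi_i^{\mu+l}\xi_j^\mu. \label{model}
\end{equation}
These are the connections of Miyoshi et al.\ (2002), with delays numbered from
$1$. The strengths $c_l$ are real and not all zero, and we write
$C(z)=\sum_lc_lz^l$. Each output function $F_t$ is odd, has finitely many
discontinuities, and grows at most linearly. The delay elements carry its real
values. The pattern recalled at time $t$ is $\sgn u^t$.

The external input satisfies $I_t=0$ for $t\ge L$, so the cue consists of the
first $L$ patterns. We also allow these patterns to be clamped, $x^t=\xi^t$ for
$0\le t<L$. This is the ``optimum initial condition'' of Miyoshi et al.\ (2002).
Our upper bounds cover both kinds of cue, and our constructions use external
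input.

Call a step {\it rigid} if it is clamped, or if $c_l=0$ for all $l\le t$. At
such a step $x^t$ is a deterministic multiple of $\xi^t$. Throughout, $Z$ is a
standard normal variable, and $\|H\|^2=\sum h_k^2$ for a power series
$H=\sum h_kz^k$. A polynomial is {\it stable} if it has no zero in $|z|\le1$.

\section{Macrodynamical equations and discussion}
In this section and the next, $L$, $c_l$, $I_t$ and $F_t$ do not depend on $N$,
and $P/N\to\alpha\in(0,\infty)$. Let $w_0,w_1,\dots$ be independent standard
normal variables. Starting from $m_t=y_t=0$ for $t<0$, define
\begin{gather}
s_t=I_t+\sum_lc_lm_{t-l},\qquad z_t=\sum_lc_ly_{t-l},\qquad
\sigma_t^2=\E z_t^2, \label{se1}\\
m_t=\E F_t(s_t+\sigma_tZ),\qquad q_t=\E F_t(s_t+\sigma_tZ)^2,\label{se2}\\
U_t=\sigma_t^{-1}\E[ZF_t(s_t+\sigma_tZ)],\qquad
y_t=\sqrt{\alpha q_t}\,w_t+U_tz_t. \label{se3}
\end{gather}
At a rigid step we instead define $m_t$ by $x^t=m_t\xi^t$, and put $q_t=m_t^2$
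and $U_t=0$. We consider only networks whose output never vanishes, that is,
$q_t>0$ for all $t\ge0$. If $c_d$ is the first nonzero strength, then
$\sigma_t^2\ge\alpha c_d^2q_{t-d}>0$ at every non-rigid step.

\begin{proposition}\label{se}
For fixed $t$ and $N\to\infty$, the empirical distribution of
$(\xi_i^tu_i^t)_{i\le N}$ converges in probability to the normal law with mean
$s_t$ and variance $\sigma_t^2$. In particular, the error rate at a non-rigid
step tends to $\Phi(-s_t/\sigma_t)$.
\end{proposition}

The proof is in Appendix A. These equations differ from the Yanai-Kim theory
even for sign neurons. In a steady state they give $y_t$ the spectral density
$\alpha q/|1-UC|^2$, whereas Miyoshi et al.\ (2002) obtain
$\alpha(1+2U\,\mathrm{Re}\,C)/(1-U^2|C|^2)$ with $q=1$. Their cross term
contains the direct dependence of $y_t$ on an earlier $w_{t'}$, but not the
dependence through intermediate steps. The two expressions agree to first order
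in $U$, and give the same $\sigma$ for $L=1$. The omitted terms are essential
for the strong negative feedback used below.

After clamping, the first free step has $s_L=C(1)$ and
$\sigma_L^2=\alpha\sum c_l^2$, so $s_L^2/\sigma_L^2\le L/\alpha$. This is why we
feed the cue through the neurons: cancellation then operates from the start.

\section{Steady state analysis by reflection coefficients and discussion}
We say that recall reaches a {\it steady state} if $(m_t,q_t,U_t,\sigma_t)$
converges to a finite limit $(m,q,U,\sigma)$ with $\sigma>0$. Its error rate is
$\Phi(-\theta)$, where $\theta=C(1)m/\sigma$. For $0<\varepsilon<1/2$, let
$\alpha_C(L,\varepsilon)$ be the supremum of the loading rates at which some
network of Section 2 reaches a steady state with error rate at most
$\varepsilon$. Let $\alpha_C^{=}(L,\varepsilon)$ be the same supremum for equal
strengths.

The optimization separates into a problem about the strengths and a problem
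about the neuron. They are linked by one number, the feedback gain $g=-UC(1)$.

For $C(1)\ne0$ and real $g$, put
\begin{equation}
A(z)=1+g\,\frac{C(z)}{C(1)},\qquad G(C,g)=\frac{C(1)^2}{\|C/A\|^2}. \label{G}
\end{equation}
Define $G_L(0)=L$ and, for other $g\in(-1,2^L-1)$,
\[
G_L(g)=\frac{g^2}{(1-k^2)^{-L}-1},\qquad k=(1+g)^{1/L}-1.
\]

\begin{lemma}\label{filter}
If $A$ is stable, then $-1<g<2^L-1$ and $G(C,g)\le G_L(g)$. For every such $g$,
equality holds for some strengths with $A$ stable. For equal strengths, $A$ is
stable exactly when $-1<g<L$, and then $G(C,g)=(L-g)(1+g)$.
\end{lemma}

\begin{proof}
For $g=0$ this is the Cauchy-Schwarz inequality. For $g\ne0$, the identity
$1/A=1-gC/(C(1)A)$ gives $G=g^2/(\|1/A\|^2-1)$.

We use the classical Szeg\H o-Levinson parametrization (Makhoul, 1975; Simon,
2005, Chapter 1). The recursion
\begin{equation}
A_0=1,\qquad A_n(z)=A_{n-1}(z)+k_nz^nA_{n-1}(1/z) \label{lev}
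\end{equation}
is a bijection from the reflection coefficients $(k_1,\dots,k_L)\in(-1,1)^L$ to
the real stable polynomials $A=A_L$ of degree at most $L$ with $A(0)=1$.
Moreover, $\|1/A\|^{-2}=\prod(1-k_n^2)$.

By (\ref{lev}), $1+g=A(1)=\prod(1+k_n)$, which lies in $(0,2^L)$ and equals
$(1+k)^L$. Let $\bar k$ be the mean of the $k_n$. The arithmetic-geometric mean
inequality gives first $\bar k\ge k$, and then
$\prod(1-k_n)\le(1-\bar k)^L\le(1-k)^L$. Hence $\|1/A\|^2\ge(1-k^2)^{-L}$.
Equality holds if all $k_n=k$ and $C=(A-1)/g$.

For equal strengths, $A=1+a(z+\dots+z^L)$ with $a=g/L$. Stability requires
$A(1)>0$ and $|a|=|k_L|<1$, that is, $-1<g<L$. In this range the numbers
$k_n=a/(1+(L-n)a)$ lie in $(-1,1)$, and $A_n=1+k_n(z+\dots+z^n)$ solves
(\ref{lev}). The product $\prod(1-k_n^2)$ telescopes to
$(1-a)(1+La)/(1+(L-1)a)$, which gives $G=L(1-a)(1+La)$.
\end{proof}

Constant reflection coefficients define the Geronimus polynomials (Simon,
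2005). For $g>0$, the optimal strengths are all positive by (\ref{lev}).

Next, for $\theta>0$ let $M=M(\theta)=1-\E\tanh^2(\theta^2+\theta Z)$, and put
\begin{equation}
Q(\theta,g)=\theta^2+g^2+\frac{\theta^2(1+g)^2M}{1-(1+\theta^2)M}. \label{Q}
\end{equation}

\begin{lemma}\label{neuron}
The denominator in (\ref{Q}) is positive. Among odd functions $f$ with
\begin{equation}
\E f(\theta+Z)=\theta,\qquad \E[Zf(\theta+Z)]=-g, \label{con}
\end{equation}
the minimum of $\E f(\theta+Z)^2$ is $Q(\theta,g)$. It is attained by a linear
combination of $\tanh(\theta u)$ and $u$.
\end{lemma}

\begin{proof}
Let $Y=\theta\xi+Z$ with an independent uniform sign $\xi$, and let
$T=\tanh(\theta Y)=\E[\xi\mid Y]$. For odd $f$, the constraints say that
$\E[f(Y)T]=\theta$ and $\E[f(Y)Y]=\theta^2-g$. The function of least norm
therefore lies in the span of $T$ and $Y$. Their Gram matrix has entries
$\E T^2=1-M$, $\E[TY]=\theta$ and $\E Y^2=1+\theta^2$. Its determinant
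$\Delta=1-(1+\theta^2)M$ is positive because $\tanh$ is not linear. Inverting
it gives the minimum $[\theta^2+g^2-M(\theta^2-g)^2]/\Delta$, which equals
(\ref{Q}).
\end{proof}

For $g=0$ this minimizer is the optimal divergence-free estimator of Ma and
Ping (2017). Comparing $T$ with the estimator $\sgn Y$ gives
$M=\E(\xi-T)^2\le4\Phi(-\theta)$.

The next lemma shows that the two optima can be reached from the cue.

\begin{lemma}\label{reach}
Let $C(1)=1$, let $1+gC$ be stable, and let an output function $f$ satisfy
(\ref{con}). If $\alpha\le G(C,g)/\E f(\theta+Z)^2$, the choices
\begin{equation}
I_t=\theta\sum_{l>t}c_l,\qquad
F_t(u)=\E f\Big(u+\sqrt{1-\sigma_t^2}\,Z\Big) \label{sched}
\end{equation}
are well defined. Recall reaches a steady state, and the error rate is at most
$\Phi(-\theta)$ at every step.
\end{lemma}

\begin{proof}
Note that $\sigma_t$ is a number determined by the earlier steps. Write
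$C/(1+gC)=\sum h_kz^k$. Let $f_n$ be the coefficients of $f(\theta+\cdot)$ in
the orthonormal Hermite basis, and put $\varphi(\sigma)=\sum f_n^2\sigma^{2n}$.

If $s_t=\theta$ and $\sigma_t\le1$, then (\ref{sched}) gives $m_t=\theta$,
$q_t=\varphi(\sigma_t)$ and $U_tz_t=-gz_t$, with $U_t=-g$ unless $z_t=0$.
Suppose this holds before time $t$. Then $s_t=\theta$ and
$z_t=\sum_{k=1}^th_k\sqrt{\alpha q_{t-k}}\,w_{t-k}$, so
\[
\sigma_t^2=\alpha\sum_{k=1}^th_k^2\varphi(\sigma_{t-k})
\le\alpha\varphi(1)/G(C,g)\le1.
\]
This closes the induction. Since $\varphi$ is nondecreasing, the same recursion
shows inductively that $\sigma_t$ is nondecreasing. Thus $\sigma_t$ converges to
a limit in $(0,1]$, and $q_t$ converges as well.
\end{proof}

\begin{theorem}\label{main}
For every $L\ge1$ and $0<\varepsilon<1/2$, the steady state capacities are
\[
\alpha_C(L,\varepsilon)=
\sup_{\substack{\theta\ge\theta_\varepsilon\\-1<g<2^L-1}}
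\frac{G_L(g)}{Q(\theta,g)},\qquad
\alpha_C^{=}(L,\varepsilon)=
\sup_{\substack{\theta\ge\theta_\varepsilon\\-1<g<L}}
\frac{(L-g)(1+g)}{Q(\theta,g)}.
\]
\end{theorem}

\begin{proof}
The lower bounds follow from the three lemmas. For the upper bounds, take any
steady state with $\theta\ge\theta_\varepsilon$. Then $C(1)m\ne0$, and so $q>0$.
By (\ref{se1}) and (\ref{se3}),
\[
z_t=\sum_{k=1}^th_{t,k}\sqrt{\alpha q_{t-k}}\,w_{t-k},\qquad
h_{t,k}=c_k+\sum_{l<k}c_lU_{t-l}h_{t-l,k-l},
\]
where $c_l=0$ for $l>L$. As $t\to\infty$, $h_{t,k}$ tends to the $k$th
coefficient of $C/A$, where $A=1-UC$. Fatou's lemma gives
$\sigma^2\ge\alpha q\|C/A\|^2$. In particular $1/A=1+UC/A$ has square-summable
coefficients, so $A$ is stable. With $g=-UC(1)$, the inequality reads
\[
\alpha\le G(C,g)\,\frac{m^2}{\theta^2q}.
\]
For large $t$, apply Lemma \ref{neuron} to $f(u)=\theta_tF_t(\sigma_tu)/m_t$,
with parameters $\theta_t=s_t/\sigma_t$ and $g_t=-s_tU_t/m_t$. It gives
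$\theta_t^2q_t/m_t^2\ge Q(\theta_t,g_t)$. Since $(\theta_t,g_t)\to(\theta,g)$,
we obtain $\alpha\le G(C,g)/Q(\theta,g)$. Lemma \ref{filter} completes the
proof.
\end{proof}

\begin{corollary}\label{asy}
Let $\Gamma_L=\sup_gG_L(g)$.
\begin{enumerate}
\item[(a)] With monotonic output functions, a steady state with error rate at
most $\varepsilon$ requires $\alpha\le L/\theta_\varepsilon^2$.
\item[(b)] For fixed $L$ and $\varepsilon\to0$,
$\alpha_C^{=}\sim(L+1)^2/(4\theta_\varepsilon^2)$ and
$\alpha_C\sim\Gamma_L/\theta_\varepsilon^2$. Moreover, $\Gamma_L\sim(27/16)^L$
as $L\to\infty$.
\item[(c)] The limits $\lim_{L\to\infty}\alpha_C^{=}/L$ and
$\lim_{L\to\infty}\alpha_C/L$ exist. As $\varepsilon\to0$, they are asymptotic
to $1/(2\theta_\varepsilon)$ and $1/(\ln\theta_\varepsilon)^2$, respectively.
\end{enumerate}
\end{corollary}

\begin{proof}
We use $Q\ge\theta^2+g^2$ and $(1-k^2)^{-L}-1\ge Lk^2$ repeatedly.

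(a) For monotonic $F_t$ and $s_t>0$ we have $m_tU_t\ge0$, so $g\le0$. Then
$|g|\le L|k|$, and hence $G_L(g)\le L$.

(b) For fixed $g$, $Q/\theta^2\to1$ as $\theta\to\infty$. The maximum of
$(L-g)(1+g)$ is $(L+1)^2/4$, at $g=(L-1)/2$. This proves the first two claims.
For $k\le1/4$, the bound $|g|\le L|k|(5/4)^L$ gives $G_L\le L(25/16)^L$. For
$k>1/4$,
\[
G_L\le\frac{[(1+k)^3(1-k)]^L}{1-(15/16)^L}.
\]
The bracket has its maximum $27/16$ at $k=1/2$. At that point
$G_L=((3/2)^L-1)^2/((4/3)^L-1)\sim(27/16)^L$.

(c) Put $\psi(g)=g/\ln(1+g)$, with $\psi(0)=1$. This function is positive and
increasing. For fixed $g$, $G_L(g)/L\to\psi(g)^2$. If $k\le-L^{-1/2}$, then
$G_L/Q\le1$. Otherwise $|k|\ge(1-L^{-1/2})|\ln(1+k)|$, so
$G_L\le(1-L^{-1/2})^{-2}L\psi^2$. Also $(L-g)/L\le1+1/L$. Therefore
\begin{equation}
\lim_{L\to\infty}\frac{\alpha_C}{L}=\sup\frac{\psi(g)^2}{Q(\theta,g)},\qquad
\lim_{L\to\infty}\frac{\alpha_C^{=}}{L}=\sup\frac{1+g}{Q(\theta,g)},
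\label{large}
\end{equation}
with suprema over $\theta\ge\theta_\varepsilon$ and $g>-1$. Treating
$g\le\theta$ and $g\ge\theta$ separately bounds the first ratio by
$1/\ln^2(1+\theta)$. The second is at most $\theta^{-2}+(2\theta)^{-1}$. Since
$M\le4\Phi(-\theta)$, the choices $g=\theta\ln\theta$ and $g=\theta$ attain
these bounds asymptotically.
\end{proof}

Thus the exponential growth in (b) belongs to small error rates. At a fixed
error rate it eventually gives way to linear growth, with the slope
(\ref{large}).

The gain is already visible at ordinary error rates. Take equal strengths,
$\theta=2$, and $f$ proportional to $\sgn u-u/4$. Then $g\approx0.625$ and
$\E f(2+Z)^2\approx5.887$, so Lemma \ref{reach} gives recall at
$\alpha=0.276(L-0.625)$ with overlap $1-2\varepsilon>0.95$. With optimal
strengths, $g=1$ and the numerical value $M(2)\approx0.0686$ give the slope
$0.31$, compared with $0.195$ in Miyoshi et al.\ (2002). At $\theta=6$, where
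$\varepsilon\approx10^{-9}$, the choice $g=7$ gives a slope above $0.13$, while
monotonic neurons cannot exceed $1/36$.

The schedule (\ref{sched}) serves only to prove convergence from the cue. At
$\alpha=G/\E f(\theta+Z)^2$, the time-independent function $f$ has the
stationary solution $s=\theta$, $\sigma=1$ of (\ref{se1})--(\ref{se3}). So no
schedule is needed if capacity means solvability of the steady state equations,
the criterion that produced the value $0.195$. We do not claim that this
solution attracts the time-independent dynamics for every $\theta$.

Recall that never settles can change at most the base of the exponential.

\begin{proposition}\label{osc}
Suppose that $\sup q_t<\infty$, $\sum q_t=\infty$, and the error rate is at most
$\varepsilon<1/2$ for all large $t$. Then
$\alpha\le4^{L-1}/\theta_\varepsilon^2$.
\end{proposition}

\begin{proof}
Remove the zeros of $C$ at the origin and reflect its other zeros in $|z|<1$ to
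the outside. This gives a real polynomial $D$ of degree at most $L-1$, with no
zero in $|z|<1$, such that $|C|=|D|\le2^{L-1}|D(0)|$ on $|z|=1$. Let
$y(z)=\sum_{t\le T}y_tz^t$. Since $\E y_t^2\le(\alpha+1)q_t$ is bounded,
Parseval's identity gives
\[
\sum_{t\le T}\sigma_t^2+O(1)=\E\|Cy\|^2=\E\|Dy\|^2
\ge\alpha D(0)^2\sum_{t\le T}q_t.
\]
The last step keeps only the term in $w_t$ of the $t$th coefficient. Similarly,
$m_t^2\le q_t$ gives $\sum_{t\le T}s_t^2\le4^{L-1}D(0)^2\sum_{t\le T}q_t+O(1)$.
Now use $s_t\ge\theta_\varepsilon\sigma_t$ for large $t$, and let $T\to\infty$.
\end{proof}

\section{Error-free recall of the whole sequence and discussion}
So far $N\to\infty$ was taken at fixed $t$. We now follow a finite network
through all $P$ patterns. Let $C(1)=1$, let $A=1+gC$ be stable, and take
\begin{equation}
F(u)=(1+g)\sgn u-gu,\qquad I_t=\sum_{l>t}c_l. \label{pl}
\end{equation}
The function $F$ does not depend on time, and $g=0$ is the sign neuron. Recall
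is {\it error-free} if $\xi_i^tu_i^t>0$ for all $i$ and all $0\le t<P$.

Replace $\sgn u^t$ by $\xi^t$ in the dynamics. This gives a linear system, which
coincides with the network until the first error. So recall is error-free
exactly when $r^t=u^t-\xi^t$, computed in the linear system, satisfies
$\xi_i^tr_i^t>-1$ for all $i$ and $t<P$.

Let $\Xi$ be the $P\times N$ matrix of patterns, let
$R=\Xi\Xi^\top/N-\mathrm{Id}$, and let $Se_\mu=e_{\mu+1}$ be the cyclic shift.
Then $J^l=c_l\Xi^\top S^l\Xi/N$. Hence $r^t=\Xi^\top a^t$ and
$x^t=\Xi^\top(e_t-ga^t)$, where
\[
a^t=\sum_{l\le t}c_lS^l\big[-ga^{t-l}+R(e_{t-l}-ga^{t-l})\big].
\]
After multiplication by $S^{-t}$, the first term is a scalar convolution.
Inverting it, with $C/A=\sum h_kz^k$, gives the exact equation
\begin{equation}
a^t=\sum_{k=1}^th_kS^kR\,(e_{t-k}-ga^{t-k}). \label{lin}
\end{equation}
The signal has size $C(1)=1$, but the cross-talk $Re_{t-k}$ is filtered by $C/A$
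instead of $C$. This is the source of the gain. The following theorem is proved
from (\ref{lin}) in Appendix B, without using Proposition \ref{se}.

\begin{theorem}\label{exact}
Consider the network (\ref{model}) with (\ref{pl}), and let $N\to\infty$.
\begin{enumerate}
\item[(a)] Fix $L$, $C$ and $g$ with $C(1)=1$ and $1+gC$ stable. Let
$P=\lfloor\lambda G(C,g)N/(4\ln N)\rfloor$. The probability of error-free recall
tends to $1$ if $0<\lambda<1$, and to $0$ if $\lambda>1$.
\item[(b)] There is an absolute constant $\alpha_0>0$ with the following
property. For each fixed integer $d\ge1$, there are $C$ and $g$ depending on
$N$, with $L\le20d(\ln N)^{1/(2d)}$, for which recall of
$P=\lfloor\alpha_016^{-d}N\rfloor$ patterns is error-free with probability
tending to $1$.
\end{enumerate}
\end{theorem}

By Lemma \ref{filter}, the best constant $G$ in (a) is $L$ for sign neurons,
$(L+1)^2/4$ for equal strengths, and $\Gamma_L$ in general. In the second case
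the synapses are, up to a common factor, exactly those analyzed by Miyoshi et
al.\ (2002). For $L=10$ the three constants are $10$, $30.25$ and more than
$191$. The last value is obtained by running (\ref{lev}) with every $k_n=1/2$.
The proof of (a) needs $\alpha$ to be small, so for large $L$ it applies only
to very large $N$. At moderate error rates Theorem \ref{main} is the more
informative result.

\section{Conclusions}
Proportionality between capacity and delay length is not forced by correlation
learning. For fixed $L$ and $N\to\infty$, piecewise linear neurons raise the
error-free capacity from $LN/(4\ln N)$ to $\Gamma_LN/(4\ln N)$, where
$\Gamma_L\sim(27/16)^L$. For steady state recall in the class of Section 2, we
determined the optimal capacity at every $L$ and every error rate, and showed
that $\Gamma_L$ cannot be improved. For recall that does not settle, under the
assumptions of Proposition \ref{osc}, the best base lies between $27/16$ and
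$4$. Its value remains open.

\section*{Appendix A. Proof of the macrodynamical equations}
We use the master theorem for tensor programs. It is due to Yang (2020, Theorem
2.10) for Gaussian matrices, and to Golikov and Yang (2022) for non-Gaussian
matrices and smooth functions. We need the following case.

Let $W_1,\dots,W_K$ be $N\times N$ matrices with independent uniform entries
$\pm N^{-1/2}$. Start from finitely many independent standard Gaussian vectors,
independent of the matrices. Form finitely many new vectors, each by multiplying
by some $W\in\{W_r,W_r^\top\}$, or by applying coordinatewise a smooth function
whose derivatives of all orders are polynomially bounded. Then the joint
empirical distribution of the coordinates converges almost surely, together with
its moments, to the law of variables $[v]$ defined as follows. Initial vectors
give independent standard normal variables, functions act on the variables, and
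\begin{equation}
[Wv]=\widehat{Wv}+\sum_{v'}[v']\,
\E\frac{\partial[v]}{\partial\widehat{W^\top v'}}, \label{tp}
\end{equation}
where the sum is over the earlier products $W^\top v'$. The hatted variables are
centered and jointly Gaussian, with
$\E\,\widehat{Wv}\,\widehat{Wv'}=\E[v][v']$. Their families for the $2K$ choices
of $W$ are independent of each other and of the initial variables.

The shift of the pattern index is not one of these operations. We remove this
obstacle by cutting the sequence into runs.

\paragraph{A comparison system.}
Fix a horizon $T\ge L$ and an integer $K>\alpha+T$. Set aside
$\xi^0,\dots,\xi^T$, and divide the following patterns into
$n=\lfloor(P-T-1)/K\rfloor$ runs of $K$ consecutive patterns. Fewer than $K$ are
left over. Write $\xi^t=\sgn\gamma^t$ for $t\le T$, with standard Gaussian
vectors $\gamma^t$. Let $\chi$ be the indicator of the $n$ smallest coordinates
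of one more independent Gaussian vector $\gamma$.

In the $j$th row marked by $\chi$, let $\sqrt NW_r$ contain the $r$th pattern of
the $j$th run. Fill the other rows with fresh signs. These matrices satisfy the
hypotheses above. The part of $J^l$ that links patterns in the same run is
$c_l\sum_{r>l}W_r^\top\mathrm{diag}(\chi)W_{r-l}$.

Convolve $F_t$, $\sgn$ and the indicator of $(-\infty,\Phi^{-1}(\alpha/K))$ with
a Gaussian of width $\delta$. This gives functions $\tilde F_t$ and, on applying
the last two to $\gamma^t$ and $\gamma$, vectors $\tilde\xi^t$ and $\tilde\chi$.
For $t\le T$ define
\begin{gather*}
b_r^t=\sum_lc_lp_{r-l}^{t-l},\qquad
\tilde u^t=s_t\tilde\xi^t+\sum_{r=1}^KW_r^\top b_r^t,\\
\tilde x^t=\tilde F_t(\tilde u^t),\qquad
p_r^t=\mathrm{diag}(\tilde\chi)W_r\tilde x^t.
\end{gather*}
Here $p_r^t=0$ if $r\le0$ or $t<0$, and $\tilde x^t=m_t\tilde\xi^t$ at rigid
steps.

\paragraph{Its limit.}
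Let $Y_r^t$ and $Z_r^t$ be the hatted variables of $W_r\tilde x^t$ and
$W_r^\top b_r^t$. We show by induction on $t$ that they are all independent, and
that
\begin{equation}
[\tilde u^t]=s_t[\tilde\xi^t]+\sum_rZ_r^t,\qquad
[p_r^t]=[\tilde\chi]\big(Y_r^t+\tilde U_t[b_r^t]\big), \label{ind}
\end{equation}
where $\tilde U_t=\E\tilde F_t'([\tilde u^t])$, or $0$ at a rigid step.

By the earlier steps, $[b_r^t]$ is a linear combination of the $Y_{r-k}^{t-k}$
with $k\ge1$, whose coefficients depend only on $[\tilde\chi]$. It contains no
$Y_r^{t'}$, so the sum in (\ref{tp}) vanishes for $W_r^\top b_r^t$. This proves
the first equation. For $t'<t$, the variables $[b_r^t]$ and $[b_r^{t'}]$ involve
disjoint sets of $Y$'s, so $Z_r^t$ is independent of the earlier $Z$'s. Thus
$[\tilde x^t]$ is independent of the earlier $[\tilde x^{t'}]$. It is centered,
because the functions are odd. Hence $Y_r^t$ is independent of the earlier
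$Y$'s. The second equation is (\ref{tp}) for $W_r\tilde x^t$.

Now let $\delta\to0$, and then $K\to\infty$. In the first limit, $[\tilde\chi]$
becomes the indicator of an event of probability $\alpha/K$. On that event, and
for $r>t$, the recursion for $\sqrt\alpha\,[b_r^t]$ has the form of
(\ref{se1}) and (\ref{se3}) for $z_t$. Inductively, each such $r$ contributes
$(\sigma_t^2+o(1))/K$ to the variance of $\sum_rZ_r^t$, and the other $t$ values
contribute $O(1/K)$. So this variance tends to $\sigma_t^2$. It follows that
$\E[\tilde\xi^t][\tilde x^t]\to m_t$ and $\E[\tilde x^t]^2\to q_t$. Gaussian
integration by parts gives $\tilde U_t\to U_t$, which closes the induction.

\paragraph{Comparison with the network.}
Call a vector $v$ negligible if $\|v\|/\sqrt N\to0$ in probability when
$N\to\infty$, $\delta\to0$ and $K\to\infty$, in this order. We show inductively
that $u^t-\tilde u^t$ and $x^t-\tilde x^t$ are negligible. With probability
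tending to one, the operator norms of $\Xi/\sqrt N$, $W_r$ and $J^l$ are bounded
independently of $K$ (Vershynin, 2018, Theorem 4.4.5). We may therefore replace
$x^{t-l}$ by $\tilde x^{t-l}$ in $u^t$. Split $J^l\tilde x^{t-l}$ according to
the presynaptic pattern $\mu$.
\begin{itemize}
\item The term $\mu=t-l$ is $c_lm_{t-l}\xi^t$ up to a negligible vector. These
terms and the cue add up to $s_t\xi^t$.
\item The other $\mu\le T$ and the leftover patterns give at most $T+K$ terms.
Each overlap tends to zero as $N\to\infty$. For $\mu\le T$ this follows from
independence of the limit variables, and the leftover patterns are independent
of $\tilde x^{t-l}$.
\item The last $l$ patterns of the runs give a vector of squared norm at most a
constant times $\sum_{r>K-l}\|\mathrm{diag}(\chi)W_r\tilde x^{t-l}\|^2$. Divided
by $N$, this is $O(1/K)$ in the limit, since $\chi$ marks a fraction $\alpha/K$
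of the rows and $Y_r^{t-l}+\tilde U_{t-l}[b_r^{t-l}]$ has bounded second moment
given $[\gamma]$.
\item The remaining terms give $\sum_rW_r^\top b_r^t$, except that $\chi$
replaces $\tilde\chi$ in the $p_{r-l}^{t-l}$. The difference vanishes as
$N\to\infty$ and $\delta\to0$ at fixed $K$.
\end{itemize}
Hence $u^t-\tilde u^t$ is negligible. At a non-rigid step, the limit law
$s_t\xi+\sigma_tZ$ has a density and second moments converge. Since $F_t$ has
finitely many discontinuities and linear growth, $x^t-\tilde x^t$ is negligible.
At a rigid step this is immediate. Proposition \ref{se} now follows from
(\ref{ind}). \qed

\section*{Appendix B. Proof of the error-free threshold}
All times lie in $[0,P)$, and ``w.h.p.'' means with probability tending to one.
Let $\xi_i\in\{\pm1\}^P$ be the $i$th column of $\Xi$. For a set $B$ of neurons,
put $R_B=N^{-1}\sum_{j\notin B}(\xi_j\xi_j^\top-\mathrm{Id})$. We use
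Hoeffding's inequality in the following form: if $v$ is independent of $\xi_i$,
then
\begin{equation}
\mathrm{Prob}\big[\,|\xi_i\cdot v|\ge b,\ \|v\|^2\le V\,\big]
\le2e^{-b^2/(2V)}. \label{hoef}
\end{equation}

\paragraph{Removing one neuron.}
For $P\le N$, $\|R\|=O(\sqrt\alpha)$ with probability at least $1-2e^{-P}$
(Vershynin, 2018, Theorem 4.6.1). Also $\|R-R_{\{i\}}\|\le\alpha$. So w.h.p.\
$R$ and all the $R_{\{i\}}$ have norm at most $\eta=K_0\sqrt\alpha$, where
$K_0\ge2$ is an absolute constant. Put $\Lambda=\sum|h_k|$, and suppose that
\begin{equation}
|g|\Lambda\eta\le1/2. \label{small}
\end{equation}
Let $\hat a^t$ solve (\ref{lin}) with $R_{\{i\}}$ in place of $R$. It is
independent of $\xi_i$. By induction, $\|a^t\|$ and $\|\hat a^t\|$ are at most
$2\Lambda\eta$, so $\|e_t-ga^t\|\le2$. Subtracting the two equations gives
\[
a^t-\hat a^t=\sum_{k=1}^th_kS^k\Big[-gR_{\{i\}}(a^{t-k}-\hat a^{t-k})
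+\frac{\xi_ix_i^{t-k}-(e_{t-k}-ga^{t-k})}{N}\Big].
\]
Let $\rho_i=\max_t|r_i^t|$, so that $|x_i^t|\le1+|g|\rho_i$. By (\ref{small}),
$\|a^t-\hat a^t\|\le2\Lambda(\sqrt P(1+|g|\rho_i)+2)/N$. Since
$r_i^t=\xi_i\cdot a^t$ and $2|g|\Lambda\alpha\le1/2$, we obtain
\begin{equation}
|r_i^t-\xi_i\cdot\hat a^t|\le2\Lambda\alpha(3+|g|\rho_i),\qquad
\rho_i\le2\max_t|\xi_i\cdot\hat a^t|+12\Lambda\alpha. \label{loo}
\end{equation}

\paragraph{Proof of (b).}
Let $n=\lceil2(10\sqrt{\ln N})^{1/d}\rceil$ and $\omega=2^{-1/n}$. Take
\[
A(z)=\Big(\sum_{j=0}^{n-1}\omega^jz^j\Big)^d,\qquad g=A(1)-1,\qquad C=(A-1)/g.
\]
Then $A$ is stable, its degree $L=d(n-1)$ obeys the stated bound, and
$g\ge(n/2)^d-1\ge9\sqrt{\ln N}$. The absolute values of the coefficients of
$1/A=((1-\omega z)/(1-z^n/2))^d$ sum to at most $4^d$. Since $gC/A=1-1/A$, we
have $g\Lambda\le4^d$. So (\ref{small}) holds with $\alpha_0=1/(4K_0^2)$, and
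$\|\hat a^t\|\le1/g$. By (\ref{hoef}), w.h.p.\ all $|\xi_i\cdot\hat a^t|$ are
below $1/4$, because $2N^2e^{-g^2/32}\to0$. Then (\ref{loo}) gives
$\rho_i\le1/2+3/g<1$ for all $i$.

\paragraph{The leading term in (a).}
Now $\Lambda$, $g$ and $G=1/\sum h_k^2$ are fixed, and
$\alpha\sim\lambda G/(4\ln N)$, so (\ref{small}) holds for large $N$. We first
show that w.h.p., for all $k,k',\nu,\nu'$ modulo $P$,
\begin{equation}
\big|S^kRe_\nu\cdot S^{k'}Re_{\nu'}-\alpha\delta_{kk'}\delta_{\nu\nu'}\big|
\le N^{-1/3}. \label{orth}
\end{equation}
The inner product is $\sum_\mu R_{\mu\nu}R_{\mu+j,\nu'}$ with $j=k-k'$. Each
entry of $R$ has fourth moment at most $3/N^2$, and the diagonal is zero.

If $j\ne0$, expand the square as a sum over $\mu,\mu'$. Reversing the sign of
$\xi^\mu$ shows that a term has mean zero unless $\mu\in\{\mu',\mu'+j\}$. This
leaves at most $2P$ terms. If $j=0$, condition on $\xi^\nu$ and $\xi^{\nu'}$. The
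terms with $\mu\notin\{\nu,\nu'\}$ are then independent, with mean
$\xi^\nu\cdot\xi^{\nu'}/N^2$. In both cases the difference in (\ref{orth}) has
second moment $O(1/N)$. It is a polynomial of degree at most four in independent
signs, so its $L^{20}$ norm is at most $19^2$ times its $L^2$ norm (O'Donnell,
2014, Theorem 9.21). By Markov's inequality, (\ref{orth}) fails with probability
$O(N^{-10/3})$ for each of the $P^3$ triples $(j,\nu,\nu')$. This proves the
claim.

Fix $\beta\in(0,1/2)$. Partition the neurons into blocks of size
$n=\lceil N^{1-\beta}\rceil$, with possibly one smaller block. For a block $B$,
put
\[
v_B^t=\sum_{k=1}^th_kS^kR_Be_{t-k}.
\]
By Hoeffding's inequality, w.h.p.\ all entries of $R$ are $O(\sqrt{\ln N/N})$,
and all entries of every $R-R_B$ are $O(\sqrt{n\ln N}/N)$. The columns of
$R-R_B$ then have norm $o(\sqrt\alpha)$. With (\ref{orth}), this gives w.h.p.,
uniformly in $B,t,t'$,
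\begin{equation}
\|v_B^t\|_\infty\le N^{-1/3},\qquad
v_B^t\cdot v_B^{t'}=\alpha\delta_{tt'}\sum_{k\le t}h_k^2+o(\alpha). \label{v}
\end{equation}

For $i\in B$, the vector
\[
\hat a^t-v_B^t=\sum_{k=1}^th_kS^k
\big[(R_{\{i\}}-R_B)e_{t-k}-gR_{\{i\}}\hat a^{t-k}\big]
\]
is independent of $\xi_i$, and w.h.p.\ its norm is $o(\sqrt\alpha)$ uniformly.
By (\ref{hoef}) and a union bound, its product with $\xi_i$ is $o(1)$ uniformly.
By (\ref{hoef}) and (\ref{v}), the probability that some
$|\xi_i\cdot v_B^t|$ with $i\in B$ reaches $b$ is at most
$N^{2-2b^2/\lambda+o(1)}+o(1)$. So (\ref{loo}) gives $\rho_i=O(1)$. For any fixed
$b>\sqrt\lambda$ we conclude that w.h.p., uniformly in $B$, $i\in B$ and $t$,
\begin{equation}
r_i^t=\xi_i\cdot v_B^t+o(1),\qquad|\xi_i\cdot v_B^t|<b. \label{lead}
\end{equation}
If $\lambda<1$, we may take $b<1$, and recall is error-free.

\paragraph{Errors for $\lambda>1$.}
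Choose $b_1>1$ with $\zeta=2b_1^2/\lambda<2$. Choose $\beta$ above so small that
$\beta<\zeta$ and $2\beta<2-\zeta$. Put $\tau=\min(\zeta,1)-\beta$, and select
$\lceil N^\tau\rceil$ times in $[P/2,P)$. Take a block $B$ of size $n$. Condition
on the columns outside $B$, assuming that (\ref{v}) holds for this block. For
$i\in B$ and a selected $t$, let $D_{i,t}$ be the event
\[
\xi_i^t\sum_{\mu\ne t}\xi_i^\mu(v_B^t)_\mu<-b_1.
\]

Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) imply that a sum of
independent centered variables, with total variance $V\to0$ and summands
uniformly $o(V)$, exceeds $b_1$ with probability
$\exp(-(1+o(1))b_1^2/(2V))$. Here $V\sim\alpha/G$, so $D_{i,t}$ has probability
$N^{-\zeta+o(1)}$.

If $D_{i,t}$ and $D_{i,t'}$ both occur for $t\ne t'$, then
$|\xi_i\cdot(v_B^t\pm v_B^{t'})|\ge2b_1-o(1)$ for one of the two signs. By
(\ref{hoef}) and (\ref{v}), this has probability at most $N^{-2\zeta+o(1)}$.
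Since $\tau<\zeta$, Bonferroni's inequality shows that $\bigcup_tD_{i,t}$ has
probability at least $N^{\tau-\zeta+o(1)}$. These unions are conditionally
independent for $i\in B$, and $1-\beta+\tau-\zeta>0$. Hence w.h.p.\ some
$D_{i,t}$ occurs. Then (\ref{lead}) gives $\xi_i^tr_i^t\le-b_1+o(1)<-1$, so
recall is not error-free. \qed

\section*{References}
\begin{description}
\item Amari, S. (1988). Statistical neurodynamics of various versions of
correlation associative memory. {\em Proceedings of IEEE International
Conference on Neural Networks, 1}, 633--640.
\item Chaudhry, H.T., Zavatone-Veth, J.A., Krotov, D., \& Pehlevan, C. (2023).
Long sequence Hopfield memory. {\em Advances in Neural Information Processing
Systems, 36}.
\item D\"uring, A., Coolen, A.C.C., \& Sherrington, D. (1998). Phase diagram and
storage capacity of sequence processing neural networks. {\em Journal of Physics
A, 31}, 8607--8621.
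\item Fukushima, K. (1973). A model of associative memory in the brain.
{\em Kybernetik, 12}, 58--63.
\item Golikov, E., \& Yang, G. (2022). Non-Gaussian tensor programs.
{\em Advances in Neural Information Processing Systems, 35}.
\item Katayama, K., \& Horiguchi, T. (2001). Sequence processing neural network
with a non-monotonic transfer function. {\em Journal of the Physical Society of
Japan, 70}, 1300--1314.
\item Ma, J., \& Ping, L. (2017). Orthogonal AMP. {\em IEEE Access, 5},
2020--2033.
\item Makhoul, J. (1975). Linear prediction: A tutorial review.
{\em Proceedings of the IEEE, 63}, 561--580.
\item McEliece, R.J., Posner, E.C., Rodemich, E.R., \& Venkatesh, S.S. (1987).
The capacity of the Hopfield associative memory. {\em IEEE Transactions on
Information Theory, 33}, 461--482.
\item Mishima, M., Sakata, A., \& Mimura, K. (2026). Sequential retrieval in
dense associative memory: Asymptotic dynamics and storage capacity.
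arXiv:2609.13987.
\item Miyoshi, S., \& Okada, M. (2004). Storage capacity diverges with synaptic
efficiency in an associative memory model with synaptic delay and pruning.
{\em IEEE Transactions on Neural Networks, 15}, 1215--1227.
\item Miyoshi, S., Yanai, H.-F., \& Okada, M. (2002). Associative memory by
recurrent neural networks with delay elements. arXiv:cond-mat/0209258.
\item Morita, M. (1993). Associative memory with nonmonotone dynamics.
{\em Neural Networks, 6}, 115--126.
\item O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge
University Press.
\item Shiino, M., \& Fukai, T. (1993). Self-consistent signal-to-noise analysis
of the statistical behavior of analog neural networks and enhancement of the
storage capacity. {\em Physical Review E, 48}, 867--897.
\item Simon, B. (2005). {\em Orthogonal Polynomials on the Unit Circle, Part 1}.
American Mathematical Society.
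\item Stout, W.F. (1974). {\em Almost Sure Convergence}. Academic Press.
\item Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge
University Press.
\item Yanai, H.-F., \& Amari, S. (1996). Auto-associative memory with two-stage
dynamics of nonmonotonic neurons. {\em IEEE Transactions on Neural Networks, 7},
803--815.
\item Yanai, H.-F., \& Kim, E.S. (1993). Dynamics of neural nets with
delay-synapses. {\em IEICE Technical Report}, NC92-116, 167--174. In Japanese.
\item Yang, G. (2020). Tensor programs III: Neural matrix laws.
arXiv:2009.10685.
\item Yoshizawa, S., Morita, M., \& Amari, S. (1993). Capacity of associative
memory using a nonmonotonic neuron model. {\em Neural Networks, 6}, 167--176.
\end{description}

\end{document}
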